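# Spectral density of tree-like graphs with identical generalised degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the spectral density of a locally tree-like graph is fixed by its generalised degrees, the numbers of walks starting at each vertex. We construct pairs of connected graphs with the same generalised degrees of every order, at each vertex and among its neighbours, whose densities are arbitrarily close to the largest possible Kolmogorov distance, 1/2. The maximum degree grows as this distance is approached. These statistics fix thirteen moments of the density, but not the fourteenth. We then allow the counting of walks to be nested. For large maximum degree $D$, the number of nestings needed in the worst case to fix the density to a given weak accuracy is of order $\ln D/\ln\ln D$, whether the walks have length one or unlimited length.

## 1. Introduction

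The eigenvalues of sparse random graphs have been studied since the work of Rodgers and Bray [1]. When short loops are rare, the limiting spectral density can now be found exactly from cavity equations [2, 3]. These equations take the local structure of the graph as their input.

A real network is usually described by a short list of statistics instead. One systematic list is the hierarchy of generalised degrees, which records the numbers of walks of length $1,\dots,L$ from each vertex [4, 5]. Rogers, Pérez Vicente, Takeda and Pérez Castillo [6] obtained the spectral density of the corresponding ensembles. Their equations depend only on the joint statistics of the generalised degrees of a vertex and its neighbours. They also followed one network through successive levels of approximation, recovering its four bands at $L=2$. Since walks of length $L$ explore the graph to distance $L$, one might hope that raising $L$ recovers the spectrum of any tree-like network.

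It is known that walk counts separate fewer graphs than neighbourhoods do [7, 8], although they distinguish the vertices of a dense random graph [9]. These results do not measure the effect on the spectrum. Quantitative results exist for statistics of bounded range. Limits on recovering a spectrum from finitely many moments are given in [10]. Kuhn, Moscibroda and Wattenhofer [11] showed that local algorithms need a radius of order $\ln D/\ln\ln D$ to approximate a maximum matching. Kapralov, Mitrović, Norouzi-Fard and Tardos [12] used repeated padding of degrees to build graphs with equal neighbourhood statistics and very different matching numbers. For matchings this radius is also sufficient [13, 14]. For the spectral density, the best sufficient radius we know of is of order $\sqrt D$, up to logarithms, and follows from decay of correlations [15].

In this paper we show that, in the worst case, the hierarchy fails completely even at $L=\infty$, and we determine what is needed to repair it. We consider its natural strengthening, in which vertices are labelled by their generalised degrees, walks are counted again according to the labels they visit, and so on, $h$ times. The statistics of [6] are contained in the case $h=2$. Put

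$$r(D)=\frac{\ln D}{\ln\ln D}.$$

Our results for tree-like graphs of large maximum degree $D$ are as follows.

- If $h\le\kappa r(D)$ with $\kappa<1$, any two given densities can be approximated by graphs with identical statistics, for walks of every length (Theorem 1). The constant 1 is optimal (Theorem 4).
- If $h\ge\kappa r(D)$ with $\kappa$ large, walks of length one fix the average of any given continuous function vanishing at infinity, to any given accuracy (Theorem 3).
- The statistics of [6] fix thirteen moments at $L=2$, and no value of $L$ fixes the fourteenth (Theorem 2).

We do not question the equations of [6] for their random ensemble. The results concern the use of that ensemble, or of any method with the same input, as a model of a given network.

Definitions are collected in Section 2. Section 3 constructs the graphs with identical statistics and treats two special cases. In Section 4 we recover the density from nested statistics, and Section 5 discusses what remains open.

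## 2. Definitions

Let $G$ be a finite simple graph with $N$ vertices and connectivity matrix $C$. The generalised degrees of vertex $i$ are $k_i^{(\ell)}=(C^\ell\mathbf 1)_i$. Let $\mu_i$ be the spectral measure of the universal covering tree of $G$ at a vertex above $i$. The *tree-like density* of $G$ is

$$\rho_G=\frac1N\sum_i\mu_i .$$

It is symmetric about zero and is unchanged on passing to a finite cover. Its $j$th moment equals that of the eigenvalue distribution of $C$ whenever the girth exceeds $j$. Every finite graph has covers of arbitrarily large girth, because free groups are residually finite. Thus $\rho_G$ is the limiting eigenvalue density of such covers.

We write $d(\rho,\rho')$ for the Kolmogorov distance, the largest difference between the two distribution functions. For symmetric densities, $d\le1/2$.

Fix $L\in\{1,2,\dots,\infty\}$. We define *nested labels* $\chi_h^L$ recursively, starting from a constant label $\chi_0^L$. For each word $c_0\dots c_\ell$ with $\ell\le L$, the label $\chi_{h+1}^L(i)$ records the number of walks $i=i_0,\dots,i_\ell$ with $\chi_h^L(i_s)=c_s$ for all $s$. Two graphs are *$(h,L)$-equivalent* if each value of $\chi_h^L$ occurs in the same proportion in both. This implies equivalence for all smaller $h$ and $L$.

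The label $\chi_1^L$ is the vector $(k^{(1)},\dots,k^{(L)})$. The label $\chi_2^L$ includes the multiset of these vectors over the neighbours, so its distribution fixes the input of [6]. At the other extreme, $\chi_h^1$ describes the depth-$h$ neighbourhood in the covering tree.

Our graphs are most easily specified by *templates*. A template is a finite set of types $v$, with positive integer masses $m_v$ and non-negative integers $S_{vw}$ satisfying

$$m_vS_{vw}=m_wS_{wv}.\tag{1}$$

A *realisation* is a graph divided into classes of sizes proportional to the $m_v$, in which each vertex of class $v$ has $S_{vw}$ neighbours in class $w$. To obtain one, take classes of size $Qm_v$ with $Q$ large and even, put a regular graph inside each class, and join different classes by biregular graphs. Its covers are realisations of arbitrarily large girth. The density and the labels depend only on the template, and labels may be computed with $S$ in place of $C$.

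## 3. Graphs with identical statistics

### 3.1. General construction

As in [12], we hide a graph by repeatedly attaching a small number of hubs, which barely move the eigenvalue distribution. Equalising degrees is not enough here, since we must control walks of every length. We therefore use two kinds of hub whose effects on all walk counts cancel exactly. We also give all hubs of one kind the same mixture of neighbours, so that a walk passing through a hub forgets where it came from.

Fix an odd integer $J\ge7$. Call a template *standard with unit $\delta$* if $J-2$ divides $\delta$, each type has degree $\delta x_v$ with $x_v\in\{0,\dots,J\}$, and

$$\sum_v m_v=n:=\delta J,\qquad \sum_v m_vx_v=2n.\tag{2}$$

A *filler* is a type $z$ of mass one with $S_{zz}=\delta x_z$ and no other neighbours. Fillers serve only to make (2) exact.

**Starting the construction.** Let $G$ have $n_0$ vertices with degrees $k_v$, and suppose $J\ge5n_0+2$. Put $\delta=J-2$ and $y=\lfloor(J-1)/n_0\rfloor-1$, so that

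$$n_0(y+1)\le J-1,\qquad n_0y\ge J-2n_0 .$$

Take the vertices of $G$ as types of mass $y\delta$, joined as in $G$. For each $v$ add a type $v^*$ of mass $\delta-k_v$, with $S_{vv^*}=\delta-k_v$ and $S_{v^*v}=y\delta$. Then (1) holds, $x_v=1$ and $x_{v^*}=y$.

The total mass so far is at most $(J-1)\delta$, which leaves room for at least $\delta$ fillers. The second sum in (2) falls short of $2n$ by

$$2\delta(J-n_0y)+y\sum_vk_v\le5n_0J\le\delta J .$$

This can be shared among the fillers with each $x_z\le J$. We obtain a standard template in which the types of $G$ carry a fraction at least $1-2n_0/J$ of the mass.

**The padding step.** Let $T$ be standard with unit $\delta$, and put $M=2J-5$. We form $T^+$ by keeping the entries $S_{vw}$ and adding two types $A$ and $B$. The new masses are

$$m_v^+=Mm_v,\qquad m_A^+=2M\delta,\qquad m_B^+=\frac{M\delta}{J-2},$$

and the new non-zero entries are among

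$$
\begin{aligned}
S^+_{vA}&=2\delta(J-x_v),& S^+_{Av}&=m_v(J-x_v),& S^+_{AA}&=n,\\
S^+_{vB}&=\delta x_v,& S^+_{Bv}&=(J-2)m_vx_v.
\end{aligned}\tag{3}
$$

These satisfy (1). By (2), the old types, $A$ and $B$ have degrees $2n$, $(J-1)n$ and $2(J-2)n$ respectively. In the new unit $\delta^+=2n$, they have $x^+=1$, $(J-1)/2$ and $J-2$.

The total mass required by (2) is now $n^+=2J^2\delta$. The mass used is at most $(2J^2-J-8)\delta$, and

$$\sum m^+x^+=2JM\delta=2n^+-10J\delta .$$

We add $10\delta$ fillers with $x^+=J$ and make up the remaining mass with fillers having $x^+=0$. Then $T^+$ is standard, $n^+=2Jn$, and the old types carry a fraction $1-5/(2J)$ of the mass.

**Lemma 1.** *If $T$ and $T'$ are standard with the same unit and are $(h,\infty)$-equivalent, where $h\ge0$, then $T^+$ and $T'^+$ are $(h+1,\infty)$-equivalent.*

*Proof.* Work with functions on the disjoint union of $T$ and $T'$. Let $\mathcal A_j$ be the algebra of functions of $\chi_j^\infty$, and let $\mathcal V_0=\mathcal A_0$ be the constants. Let $\mathcal V_{j+1}$ be the smallest linear space that contains $\mathbf 1$ and is closed under $S$ and under multiplication by $\mathcal A_j$.

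If $I_c$ denotes multiplication by the indicator of label $c$, the walk counts defining $\chi_{j+1}^\infty$ are the functions $I_{c_0}SI_{c_1}\cdots SI_{c_\ell}\mathbf 1$. These span $\mathcal V_{j+1}$, so $\mathcal V_{j+1}$ generates the algebra $\mathcal A_{j+1}$. The hypothesis says that every function in $\mathcal A_h$ has the same mass-weighted sum over $T$ and over $T'$.

Define $\mathcal A_j^+$ and $\mathcal V_j^+$ likewise for the padded templates. The new fillers form identical separate components in both, and may be ignored. Let $\mathcal W_j$ consist of the functions $F$ such that

- the restriction of $F$ to the old types lies in $\mathcal V_j$;
- $F$ has a common value $F_A$ on the two copies of $A$, and a common value $F_B$ on the two copies of $B$.

We show by induction that $\mathcal V_{j+1}^+\subseteq\mathcal W_j$ for $0\le j\le h$.

For $j=0$, consider the functions in $\mathcal W_0$ whose constant value $F_O$ on the old types satisfies

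$$F_O+F_B=2F_A.\tag{4}$$

They include $\mathbf 1$. For such a function, (2) and (3) give

$$
\begin{aligned}
(S^+F)_v&=\delta x_v(F_O+F_B)+2\delta(J-x_v)F_A=2nF_A,\\
(S^+F)_A&=(J-2)nF_O+nF_A,\\
(S^+F)_B&=2(J-2)nF_O .
\end{aligned}
$$

Thus $S^+F$ lies in $\mathcal W_0$ and again satisfies (4). This proves the claim for $j=0$.

Now let $1\le j\le h$. By induction, functions in $\mathcal A_j^+$ restrict to $\mathcal A_{j-1}$ on the old types and have common values on the hubs. Multiplication by them therefore preserves $\mathcal W_j$. For $F\in\mathcal W_j$, on the old types we have

$$S^+F=SF+(F_B-2F_A)S\mathbf 1+2nF_A\mathbf 1\in\mathcal V_j .$$

On a hub, $S^+F$ is a fixed linear combination of $F_A$, $\sum_vm_vF_v$ and $\sum_vm_vx_vF_v$. Both $F$ and $xF$ belong to $\mathcal A_j\subseteq\mathcal A_h$, so these sums agree for $T$ and $T'$. Hence $S^+$ also preserves $\mathcal W_j$, and the claim follows.

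Consequently every function in $\mathcal A_{h+1}^+$ restricts to $\mathcal A_h$ and has common values on the hubs. Its weighted sums over $T^+$ and $T'^+$ are equal. ∎

All standard templates are $(0,\infty)$-equivalent. Starting from different graphs $G$ with the same $J$, and padding $h$ times, we therefore obtain $(h,\infty)$-equivalent templates. Their degrees are at most $J^2(2J)^h$. The types of $G$ carry a fraction at least $1-\epsilon$ of the mass, where $\epsilon=(2n_0+5h/2)/J$.

In any realisation these types induce a cover of $G$. By Cauchy interlacing, the eigenvalue distributions of the realisation and of this induced subgraph are within Kolmogorov distance $\epsilon$. Letting the girth diverge gives the same bound for the tree-like densities.

Finally, omit the fillers in the last step. The template is then connected, since each old type meets $A$ or $B$ and those with $x_v=1$ meet both. By (1), each component of a realisation is itself a realisation. It contains a cycle, so it has connected covers with any number of sheets. We may thus choose connected realisations of a common size, and we have proved the following.

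**Theorem 1.** *Let $h,n_0\ge1$ and let $J\ge5n_0+2$ be odd. To every graph $G$ with at most $n_0$ vertices one can associate a connected graph $\widehat G$ such that:*

1. *all the $\widehat G$ have the same number of vertices and are $(h,\infty)$-equivalent;*
2. *their degrees are at most $J^2(2J)^h$, and their girth can be taken arbitrarily large;*
3. *$d(\rho_{\widehat G},\rho_G)\le(2n_0+5h/2)/J$.*

*In particular, fix $n_0$ and $\kappa<1$. For $h\le\kappa r(D)$ and $D\to\infty$, the degrees can be kept below $D$ while the distance in (3) tends to zero.*

For the last statement, take $J$ to be an odd integer nearest to $\ln D$. Then $h/J\to0$ and $J^2(2J)^h\le D^{\kappa+o(1)}$.

### 3.2. Case $h=2$. Densities at maximal distance

Take the two graphs to be a single vertex and a single edge, with densities $\delta_0$ and $(\delta_{-1}+\delta_1)/2$. For every odd $J\ge13$, Theorem 1 gives two connected graphs with degrees at most $4J^4$. Their vertices can be identified so that each has the same generalised degrees of every order in both graphs, and the same multiset of generalised degrees among its neighbours. Their densities nevertheless satisfy

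$$\rho(\{0\})\ge1-\frac{18}J,\qquad \rho'\big((-1,1)\big)\le\frac{18}J,\qquad d(\rho,\rho')\ge\frac12-\frac{18}J .$$

For every $L$, the equations of [6] receive the same input from both graphs. Any prediction made from that input is at distance at least $1/4-9/J$ from one of the two densities.

### 3.3. Case of degrees 2, 3 and 4. Exact moments

The failure does not require large degrees. Say that two graphs have the same *neighbour statistics of order $L$* if they have the same distribution of the pair formed by $\chi_1^L(i)$ and the multiset $\{\chi_1^L(j):j\sim i\}$. We now find how many moments these statistics fix.

The $2s$th moment of $\rho_G$ is a linear combination, with universal coefficients, of the homomorphism counts $\hom(F,G)/N$ of trees $F$ with at most $s$ edges. Each tree with exactly $s$ edges has a positive coefficient. To see this, sort the closed walks in the covering tree by the subtree they trace. Then express embeddings through homomorphisms by induction, noting that a non-injective homomorphism has a smaller tree as its image.

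Call a vertex of $F$ a branch vertex if its degree is at least three. Suppose $F$ has a vertex $o$ that is within distance one of every branch vertex, and within distance $L+1$ of every vertex. Beyond each neighbour $y$ of $o$, the tree consists of paths, and

$$\hom(F,G)=\sum_i\ \prod_{y\sim o}\ \sum_{j\sim i}\ \prod_{\text{paths }P\text{ at }y}k_j^{(|P|)}.\tag{5}$$

This is fixed by the neighbour statistics of order $L$.

Every tree with at most six edges has such a vertex for $L=2$. If its diameter is at most four or equals six, take a centre. If its diameter is five, it is a path with at most one extra edge, and we take a central vertex nearest that edge.

For $L=\infty$, a suitable vertex exists unless two branch vertices are at distance at least three. The only such tree with seven edges is the tree $H$ formed from a path of three edges by attaching two leaves at each end. For this tree,

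$$\hom(H,G)=\sum_{i,j}C_{ij}g_ig_j,\qquad g_i=\sum_{j\sim i}\big(k_j^{(1)}\big)^2.$$

It remains to change this count without changing the statistics. Let $G_0$ be a graph with degrees $d_v\in\{1,2\}$. Take its vertices as types of mass 2, joined as in $G_0$, and add the following types:

- for each $v$, a type $B_v$ of mass $d_v$, with $S_{vB_v}=d_v$ and $S_{B_vv}=2$;
- for each $v$ with $d_v=1$, a type $A_v$ of mass 4, with $S_{vA_v}=2$, $S_{A_vv}=1$ and $S_{A_vA_v}=2$.

The types $v$, $A_v$ and $B_v$ have degrees 4, 3 and 2. They have $k^{(2)}=12$, $10$ and $8$, so $k^{(2)}=2k^{(1)}+4$ everywhere. Such a relation characterises the irregular graphs with two main eigenvalues [16]. It gives $k^{(\ell+2)}=2k^{(\ell+1)}+4k^{(\ell)}$, so all generalised degrees are functions of the degree. The neighbour statistics of every order therefore depend only on the degree sequence of $G_0$.

On the three kinds of type, $g=36+2d_v$, $34$ and $32$. Hence $\hom(H,\cdot)$ is a positive multiple of $\sum_{vw\in E(G_0)}d_vd_w$, plus terms fixed by the degree sequence. Take $G_0$ first to be two isolated edges together with a 4-cycle, and then to be two paths of four vertices each. The degree sequences agree, but the sums are 18 and 16. We conclude:

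**Theorem 2.** *The neighbour statistics of order $L=2$ fix the moments of $\rho_G$ up to order thirteen. There are two graphs with degrees in $\{2,3,4\}$, and arbitrarily large girth, that have the same neighbour statistics of every order and different fourteenth moments.*

## 4. The spectral density from nested statistics

We now show that the number of nestings in Theorem 1 is of the right order. Throughout this section $G$ has degrees at most $D$, and only the labels $\chi_h^1$ are used.

Say that a vertex quantity has *depth* $s$ if it is a function of $\chi_s^1$, the same for all graphs. Applying a fixed rule to the depth-$s$ data of a vertex and the multiset of those of its neighbours gives a quantity of depth $s+1$. Averages of depth-$h$ quantities agree on $(h,1)$-equivalent graphs.

### 4.1. General calculation

For $t>0$ put

$$u_i=\int\frac{d\mu_i(\lambda)}{1+t\lambda^2},\qquad U_G(t)=\frac1N\sum_iu_i .$$

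Let $u_{j\to i}\in(0,1]$ be the corresponding quantity at $j$ when the edge to $i$ is removed from the covering tree. The Schur complement formula gives the cavity equations

$$\frac1{u_i}=1+t\sum_{j\sim i}u_{j\to i},\qquad \frac1{u_{i\to j}}=\frac1{u_i}-tu_{j\to i}.$$

Define $\pi_{ij}=tu_{i\to j}u_{j\to i}/(1+tu_{i\to j}u_{j\to i})$, which equals $tu_iu_{j\to i}$. Then

$$u_i+\sum_{j\sim i}\pi_{ij}=1,\qquad \pi_{ij}(1-\pi_{ij})=tu_iu_j,\qquad \pi_{ij}\le\frac t{1+t}.\tag{6}$$

Assume now that $t\le2/9$. Then $\pi_{ij}=\omega(tu_iu_j)$, where $\omega(s)=(1-\sqrt{1-4s})/2$. On $[0,2/9]$ this function is increasing and satisfies

$$s\le\omega(s)\le\tfrac32s,\qquad s\,\omega'(s)\le2\omega(s).\tag{7}$$

For trial vectors $a,b\in(0,1]^N$, set

$$\alpha_i=a_i+\sum_{j\sim i}\omega(ta_ib_j),\qquad \beta_j=b_j+\sum_{i\sim j}\omega(ta_ib_j).$$

Both equal one when $a=b=u$. Multiply $\alpha_i-1$ by $\operatorname{sgn}(a_i-u_i)$ and $\beta_j-1$ by $\operatorname{sgn}(b_j-u_j)$, and sum. Each ordered pair of adjacent vertices contributes

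$$\big[\operatorname{sgn}(a_i-u_i)+\operatorname{sgn}(b_j-u_j)\big]\big[\omega(ta_ib_j)-\omega(tu_iu_j)\big]\ge0 .$$

It follows that

$$\sum_i|a_i-u_i|\le\sum_i|\alpha_i-1|+\sum_j|\beta_j-1|.\tag{8}$$

It therefore suffices to find trial vectors of small depth with a small average residual. We do this in two stages. The first is a fractional version of Bertsekas's auction [17], analysed through the trade-off between fast and slow rounds used in [13]. The second is alternating minimisation, analysed as for Sinkhorn's iteration [18].

Fix $\kappa>0$, let $D$ be large, and put

$$R=\lfloor\kappa r(D)/6\rfloor,\qquad K=e^{\sqrt{\ln D}},\qquad K_1=(\ln D)^{1/4}.$$

**First stage.** Each vertex acts both as a sender and as a receiver. Sender $i$ owns one unit of mass. This is divided into a free part $f_i$, a part $s_i$ set aside, and parts $z_{ij}$ held by its neighbours. Receiver $j$ has a weight $b_j$, and classes its holdings as *fresh* or *stale*. Initially all mass is free and $b_j=1$. Write $Z_i=1+t\sum_{j\sim i}b_j$. The following round is performed $R$ times.

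1. Sender $i$ sets aside $f_i/Z_i$ and offers $f_itb_j/Z_i$ to each neighbour $j$.
2. Receiver $j$ accepts the same fraction of every offer, as large as possible subject to its fresh holdings being at most one. Accepted mass is fresh.
3. It releases the same fraction of every stale holding, as small as possible subject to its total holdings being at most one. Rejected and released mass becomes free again.
4. If its fresh holdings now equal one, it divides $b_j$ by $K$ and declares them stale.

The total held by a receiver never decreases, and neither does $s_i$. Hence $\sum_if_i$ never increases. The quantities $Z_i$ never increase either, and any mass held by $j$ was offered at weight $b_j$ or $Kb_j$. At the end we therefore have

$$z_{ij}\le\frac{RK\,tb_j}{Z_i},\qquad s_i\le\frac R{Z_i},\qquad \sum_iz_{ij}\le1\ \text{ with equality if } b_j<1.\tag{9}$$

We next bound the free mass. The offers made to $j$ at weight $b$ total at most $RDb$, so its weight can fall only when $b\ge1/(RD)$. Over the whole process it thus accepts at most $2+\ln(RD)/\ln K$. The total mass ever accepted or set aside is at most

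$$N\big(3+\ln(RD)/\ln K\big).$$

In a given round, let $\sigma_i$ be the share of $Z_i$ that comes from the term 1 and from neighbours whose weights do not fall. Those neighbours accept their offers in full, so at least $\sigma_if_i$ is accepted or set aside. Also, $Z_i$ is multiplied by at most $\sigma_i+1/K$. Since $1\le Z_i\le D$, there are at most $\ln D/\ln(K_1/2)$ rounds in which $\sigma_i<1/K_1$.

Sum the free mass over senders and rounds, treating these exceptional rounds separately. Since the total free mass never increases, its final value satisfies

$$\frac1N\sum_if_i\le\frac1R\left[K_1\Big(3+\frac{\ln(RD)}{\ln K}\Big)+\frac{\ln D}{\ln(K_1/2)}\right]=\frac{24}\kappa+o(1).\tag{10}$$

**Second stage.** Put $c_i=1-f_i=s_i+\sum_jz_{ij}$, which lies in $(0,1]$. Let $\Omega(s)=\int_0^s\omega(s')\,ds'/s'$, so that $s\le\Omega(s)\le3s/2$. Consider

$$\mathcal E(a,b)=\sum_i(a_i-c_i\ln a_i)+\sum_j(b_j-\ln b_j)+\sum_{i}\sum_{j\sim i}\Omega(ta_ib_j).$$

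We start from the final weights $b_j$ of the first stage and from $a_i=1/Z_i$. There,

$$\mathcal E\le\sum_ic_i\ln Z_i-\sum_j\ln b_j+4N .$$

For any other $a',b'\in(0,1]^N$, we use $\sum_jz_{ij}\le c_i$, $\sum_iz_{ij}\le1$ and the inequality $s\ge z\ln(s/z)$. Together with (9), these give

$$
\begin{aligned}
\mathcal E(a',b')&\ge\sum_{i}\sum_{j\sim i}\Big[z_{ij}\ln\frac1{a'_ib'_j}+ta'_ib'_j\Big]\ge\sum_{i}\sum_{j\sim i}z_{ij}\ln\frac t{z_{ij}}\\
&\ge\sum_i(c_i-s_i)\ln Z_i-\sum_j\ln b_j-N\ln(RK).
\end{aligned}
$$

Moreover $s_i\ln Z_i\le s_i\ln(R/s_i)\le\ln R+1$. The starting point is therefore within $N\Gamma$ of the infimum of $\mathcal E$, where

$$\Gamma=\ln K+2\ln R+5=o(R).$$

Now alternately update $b$ by solving $\beta_j=1$ and update $a$ by solving $\alpha_i=c_i$, beginning with $b$. Each equation has a unique solution in $(0,1]$, and each update minimises $\mathcal E$ over the variables concerned. Just before an update of $a$ we have $\beta_j=1$ for all $j$, and hence $\sum_i\alpha_i\le2N$.

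The derivative of $\mathcal E$ with respect to $\ln a_i$ is $\alpha_i-c_i$. By (7), the derivative of $\alpha_i$ lies between $0$ and $2\alpha_i$. The update of $a$ therefore lowers $\mathcal E$ by at least

$$\sum_i\int_{c_i}^{\alpha_i}\frac{\alpha-c_i}{2\alpha}\,d\alpha\ \ge\ \sum_i\frac{(\alpha_i-c_i)^2}{4(\alpha_i+c_i)}\ \ge\ \frac1{12N}\Big(\sum_i|\alpha_i-c_i|\Big)^2,$$

where the last step is the Cauchy–Schwarz inequality. One of the first $R$ updates of $a$ must then begin from a state with

$$\frac1N\sum_i|\alpha_i-c_i|\le\sqrt{12\Gamma/R}=o(1).\tag{11}$$

Take the first such state. By (8), (10) and (11), the average of its $a_i$ is within $24/\kappa+o(1)$ of $U_G(t)$, uniformly in $G$ and in $t\le2/9$.

It remains to count the depth. Each $z_{ij}$ is a function of the histories of $i$ and $j$. A round of the first stage adds at most three to the depth, and an update in the second stage adds one. All quantities used thus have depth at most $5R+2\le\kappa r(D)$. On two graphs that are equivalent to this depth, the test (11) selects the same state and the resulting estimates are equal.

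**Theorem 3.** *Fix $\kappa>0$ and let $D$ be sufficiently large. If $G$ and $G'$ have degrees at most $D$ and are $(h,1)$-equivalent with $h\ge\kappa r(D)$, then*

$$\sup_{0<t\le2/9}|U_G(t)-U_{G'}(t)|\le\frac{50}\kappa .$$

*Consequently, for every continuous $\varphi$ vanishing at infinity and every $\eta>0$, there is a $\kappa$ such that, for all large $D$, these hypotheses imply*

$$\Big|\int\varphi\,d\rho_G-\int\varphi\,d\rho_{G'}\Big|\le\eta .$$

For the second statement we may take $\varphi$ even, by symmetry. A finite signed measure in $\lambda^2$ that annihilates $1/(1+t\lambda^2)$ for all $t\in(0,2/9]$ has zero Stieltjes transform, and so vanishes. By the Hahn–Banach theorem, $\varphi$ is a uniform limit of finite linear combinations of these functions, to which the first statement applies.

### 4.2. Case $t\to\infty$. The peak at zero

A coarser estimate shows that the constant in Theorem 1 cannot be improved. Let $w_G=1-\rho_G(\{0\})$, and let $\tau$ be the size of a smallest set of vertices meeting every edge.

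As $t\to\infty$ we have $u_i\to\mu_i(\{0\})$. By (6), $u_iu_j\le1/(4t)$ on each edge, so the vertices with $\mu_i(\{0\})=0$ meet every edge. There are at most $Nw_G$ of them. Also by (6), $\sum_i(1-u_i)$ is twice the sum of $\pi_{ij}$ over edges, and this sum is at most $\tau$. Hence

$$\tau\le Nw_G\le2\tau.\tag{12}$$

We estimate $\tau$ by a version of the algorithm of [13], given here in order to keep track of the constant. Put $K=\lceil\ln D/(\ln\ln D)^2\rceil$. Initially each edge is active and has rate $1/D$, and each vertex has load zero. Repeat the following step.

1. Each vertex adds to its load the sum $Y_i$ of the rates of its active edges.
2. Edges at a vertex whose load has reached one become inactive.
3. Each active edge $ij$ with $Y_i,Y_j\le1/K$ has its rate multiplied by $K$.

By induction $Y_i\le1$, so loads never exceed two. The rate of an edge is multiplied at most $\ln D/\ln K$ times. While the edge remains active, each of its ends has $Y>1/K$ in at most $K$ steps. All edges are therefore inactive after at most

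$$\frac{\ln D}{\ln K}+2K+1=(1+o(1))\,r(D)$$

steps, and each step adds one to the depth.

Let $W$ be the total final load. The vertices with load at least one meet every edge, so $\tau\le W$. The edges contribute $W/2$ in total, counting each at one end only. Counting at an end in a smallest cover gives $W/2\le2\tau$. With (12) we find $W/4\le Nw_G\le2W$, and $W/N$ is the same for equivalent graphs.

**Theorem 4.** *Fix $\kappa>1$ and let $D$ be sufficiently large. If $G$ and $G'$ have degrees at most $D$ and are $(h,1)$-equivalent with $h\ge\kappa r(D)$, then $w_G\le8w_{G'}$.*

For such $h$, equivalent graphs cannot approximate $\delta_0$ and $(\delta_{-1}+\delta_1)/2$ respectively in Kolmogorov distance. The last statement of Theorem 1 is thus false for every $\kappa>1$.

## 5. Conclusions

Raising the order of the generalised degrees does not, in general, recover the spectral density of a tree-like network. The hierarchy fixes thirteen moments at its second level and never fixes the fourteenth. A small fraction of hubs can hide an arbitrary tree-like spectrum from all its levels at once. This obstruction is separate from the neglect of loops discussed in [6], since our graphs have arbitrarily large girth.

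What matters in the worst case is how many times the counting is nested. Below $(1-o(1))\ln D/\ln\ln D$ nestings, walks of unlimited length cannot tell apart suitable approximations of any two given densities. At a large constant multiple of this number, walks of length one determine the density to any fixed weak accuracy.

Two questions remain. We have not shown that the error in Theorem 3 tends to zero for each fixed $\kappa>1$, which would make the transition completely sharp. Our examples are also specially designed, and they do not decide whether the hierarchy converges for networks with enough local randomness.
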